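\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\calF}{\mathcal F}
\newcommand{\calG}{\mathcal G}
\newcommand{\calE}{\mathcal E}

\title{The Time Horizon of Stochastic Modified Equations for\\ Stochastic Gradient Descent in Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient descent (SGD) with step size $\eta$ is often modelled by a Gaussian scheme, the discretized stochastic modified equation. In a Hilbert space, Cerrai, Li, Nair and Yoon bounded the weak error of this model on $[0,T]$ by $C\eta^2e^{CT}$. This justifies the model for about $\eta^{-1}\log(1/\eta)$ iterations. We determine how long it is actually valid on smooth convex problems, with no strong convexity, confinement or ellipticity.

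Under their hypotheses we first prove the bound $C\eta^2T(1+T)e^{3\kappa T}$, where the rate $\kappa$ is zero for convex sub-objectives with uniformly Lipschitz gradients and small steps. With one more derivative of the drift and an envelope for the noise, we then show that on such problems the worst-case error for $T\ge1$, as long as it is small, is
\[
\min\{\eta^2T^2,\ \eta\,T^{3/4}\},
\]
up to a factor $T^\delta$ in the second term, with $\delta>0$ arbitrary. Thus the model is accurate for $\eta^{-7/3+\varepsilon}$ iterations for every $\varepsilon>0$, and the exponent $7/3$ is optimal. The proof combines dimension-free regularity estimates for dissipative dynamics with a moment matching by rare jumps. Explicit examples give the lower bounds.
\end{abstract}

\section{Introduction}

When the unknown of an optimization problem is a function, strong convexity is rarely available. In a typical inverse problem the forward map is compact, so the Hessian of the misfit has arbitrarily small eigenvalues. Stochastic gradient descent (SGD) must then run for a long time, and a model of the algorithm is useful only if it stays accurate for just as long.

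The standard model is the stochastic modified equation (SME) of Li, Tai and E~\cite{LTE}, which replaces the sampling noise by Gaussian noise of equal covariance. Cerrai, Li, Nair and Yoon~\cite{CLNY} carried this model over to Hilbert spaces. Their main theorem concerns the following objects:
\begin{itemize}
\item $\phi_n$, the SGD iterates with step size $\eta$;
\item $\tilde\varphi_n$, the Euler--Maruyama discretization of the SME with the same step;
\item $\calE(\eta,T;g)=\max_{n\le T/\eta}|\E g(\phi_n)-\E g(\tilde\varphi_n)|$, the weak error for a smooth functional $g$.
\end{itemize}
They prove $\calE\le C_T\eta^2$ \cite[Theorem 4.5]{CLNY}. The constant $C_T$ grows at least like $e^{4LT}$, where $L$ is the Lipschitz constant of the gradient. Even for a convex objective, the estimate is therefore small only for $T=O(\log(1/\eta))$. The analogous bound of Oprea, Li and Yang~\cite{OLY} on Wasserstein space is also exponential in $T$.

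The long-time results that we know of rest on a restoring force. In $\mathbb R^d$, weak estimates that are uniform in time were obtained by Feng, Gao, Li, Liu and Lu~\cite{FGLLL}, by Li and Wang~\cite{LW}, and by Br\'ehier, Dambrine and En-Nebbazi~\cite{BDE}. These works compare SGD with continuous-time models, and they assume local or global strong convexity. The recent Gaussian approximations in \cite{KW,Seo} describe fluctuations around an attracting minimizer. Li, Wang and Arora~\cite{LWA} obtain a limit theorem over $\eta^{-2}$ iterations near an attracting manifold of minimizers. None of these results applies to a general convex objective on a Hilbert space.

We find that for smooth convex sub-objectives, with gradient noise of finite third moment, the worst-case weak error has two regimes:
\begin{equation}\label{eq:law}
\calE\approx
\begin{cases}
\eta^2T^2, & 1\le T\le\eta^{-4/5},\\
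\eta\,T^{3/4}, & \eta^{-4/5}\le T\le\eta^{-4/3+\varepsilon}.
\end{cases}
\end{equation}
Our upper and lower bounds match up to a constant in the first regime, and up to an arbitrarily small power of $T$ in the second. The first line alone would suggest that the model breaks down at $T=\eta^{-1}$, after $\eta^{-2}$ iterations. In fact the error there is only about $\eta^{1/4}$, and the breakdown occurs after about $\eta^{-7/3}$ iterations.

The proof has two ingredients. The first is a regularity estimate. For a dissipative drift, the second derivative is controlled by the square root of the dissipation, whose time integral is bounded. As a result, a test functional transported over time $T$ stays close to a polynomial on balls of radius $T^{-1/2}$. The pointwise control combines Glaeser's inequality~\cite{Gl} with the identity behind Korn's inequality~\cite{DL}. The induction over variational equations is the usual one, as in \cite{LW}, except that there is no decay to rely on.

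The second ingredient is needed for the second regime. We add to both dynamics rare jumps, slightly smaller than $T^{-1/2}$, chosen so that the increments agree in many moments instead of two. The jumps have small total variance and hardly move either process. Matching more moments is a well-known way to sharpen Lindeberg's replacement argument~\cite{Li}; see for instance \cite{TV}. Here the extra matching is created by the perturbation and is not assumed.

The contributions are as follows. Theorem~\ref{thm:main}(i) sharpens the main theorem of \cite{CLNY} with no additional hypothesis, and removes its uniform bound on the noise. Theorem~\ref{thm:main}(ii) gives the second regime in \eqref{eq:law}. Theorem~\ref{thm:lower} shows that both regimes occur, so that no exponent in \eqref{eq:law} can be improved.

Section~\ref{sec:prelim} contains the probabilistic and analytic tools. Section~\ref{sec:sgd} introduces the two dynamics and their stability. The upper bounds are proved in Section~\ref{sec:weak}. Section~\ref{sec:examples} gives the lower bounds and an application to linear inverse problems.

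\section{Preliminaries}\label{sec:prelim}

We need an energy estimate for Gaussian recursions and a pointwise inequality for dissipative vector fields. Throughout, $H$ and $U$ are real separable Hilbert spaces, $\|\cdot\|$ is the norm of $H$, and $\|\cdot\|_2$ is the norm of the Hilbert--Schmidt class $\mathcal L_2(U,H)$.

\subsection{Stochastic Estimates in a Hilbert Space}

Let $(\mathfrak F_k)$ be a filtration and write $\E_k=\E[\,\cdot\mid\mathfrak F_k]$. Let $\Delta W_k$ be the normalized increments of a cylindrical Wiener process on $U$, with $\Delta W_k$ independent of $\mathfrak F_k$ and measurable for $\mathfrak F_{k+1}$. For $S\in\mathcal L_2(U,H)$, the vector $S\Delta W_k$ is centered Gaussian with covariance $SS^*$, and (see \cite{DZ})
\begin{equation}\label{eq:gauss}
\E\|S\Delta W_k\|^2=\|S\|_2^2,\qquad \E\|S\Delta W_k\|^p\le c_p\|S\|_2^p .
\end{equation}
We use the Burkholder--Rosenthal inequality \cite[Theorem 21.1]{Bu}. For $r\ge2$ and real $\mathfrak F_{k+1}$-measurable $\zeta_k$ with $\E_k\zeta_k=0$, it states that
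\begin{equation}\label{eq:BR}
\E\max_{j\le n}\Big|\sum_{k<j}\zeta_k\Big|^r\le C_r\,\E\Big(\sum_{k<n}\E_k\zeta_k^2\Big)^{r/2}+C_r\sum_{k<n}\E|\zeta_k|^r .
\end{equation}

The next lemma bounds a dissipative recursion together with its total dissipation.

\begin{lemma}[Energy Estimate]\label{lem:energy}
For every $p\ge4$ there are constants $K(p)\ge1$ and $C=C(p)$ with the following property. Let $\eta>0$, $\kappa\ge0$ and $\beta_0,\dots,\beta_{n-1}\ge0$ be numbers, and put
\[
w_k=(1+2\eta\kappa)^{(n-k)/2},\qquad \beta=\sum_{k<n}\beta_k .
\]
Let $Z_k,v_k,f_k\in H$ and $\Sigma_k,m_k\in\mathcal L_2(U,H)$ be adapted, with moments of all orders, and suppose that
\begin{gather}
Z_{k+1}=Z_k+\eta(v_k+f_k)+(\Sigma_k+m_k)\Delta W_k,\nonumber\\
d_k:=\kappa\|Z_k\|^2-\langle v_k,Z_k\rangle\ge0,\qquad
\eta^2\|v_k\|^2+\|\Sigma_k\|_2^2\le\frac{\eta\, d_k}{K(p)}+\beta_k\|Z_k\|^2.\label{eq:struct}
\end{gather}
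Set $N_l^2=\max_{k\le l}w_k^2\|Z_k\|^2+\eta\sum_{k<l}w_{k+1}^2d_k$. If a random variable $G\ge0$ satisfies
\[
w_0^2\|Z_0\|^2+\sum_{k<n}w_{k+1}^2\big(\eta^2\|f_k\|^2+\|m_k\|_2^2\big)\le G^2,\qquad
\eta\sum_{k<l}w_{k+1}^2|\langle f_k,Z_k\rangle|\le GN_l\quad(l\le n),
\]
then $\|N_n\|_{L^p}\le Ce^{C\beta}\|G\|_{L^p}$.
\end{lemma}

The proof is given in Appendix~\ref{app:energy}.

\subsection{Differentiation of Dissipative Fields}

We write $D^i$ for the $i$-th Fr\'echet derivative and $\|D^ib\|_\infty$ for the supremum over $H$ of its multilinear norm. A homogeneous polynomial of degree $j$ on $H$ is the restriction of a bounded $j$-linear form to the diagonal, and a polynomial is a finite sum of these. Two centered square-integrable laws with the same covariance operator give the same integral to every polynomial of degree at most two.

\begin{lemma}\label{lem:glaeser}
Let $b:H\to H$ satisfy $\|D^3b\|_\infty\le B$, and suppose that
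\begin{equation}\label{eq:a}
a_\phi(h):=\kappa\|h\|^2-\langle Db(\phi)h,h\rangle\ge0\qquad\text{for all }\phi,h\in H.
\end{equation}
Then, with the sum running over the three cyclic permutations of $(h_1,h_2,h_3)$,
\begin{align}
|\langle D^2b(\phi)(h_1,h_2),h_3\rangle|&\le2\sqrt B\sum_{\rm cyc}a_\phi(h_1)^{1/2}\|h_2\|\|h_3\|,\label{eq:glaeser}\\
a_\psi(h)&\le2a_\phi(h)+B\|\psi-\phi\|^2\|h\|^2.\label{eq:move}
\end{align}
\end{lemma}

\begin{proof}
For $z\in H$ and all real $t$, Taylor's formula gives
\[
0\le a_{\phi+tz}(h)\le a_\phi(h)-t\langle D^2b(\phi)(z,h),h\rangle+\tfrac12Bt^2\|z\|^2\|h\|^2 .
\]
The discriminant of the right side is nonpositive, so
\begin{equation}\label{eq:disc}
|\langle D^2b(\phi)(z,h),h\rangle|\le\sqrt{2B\,a_\phi(h)}\,\|z\|\|h\|.
\end{equation}
Inserting this into the preceding display with $t=1$ and $z=\psi-\phi$ proves \eqref{eq:move}.

For \eqref{eq:glaeser} it suffices to consider unit vectors. Put
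\[
S(z;h,h')=\langle D^2b(\phi)(z,h),h'\rangle+\langle D^2b(\phi)(z,h'),h\rangle .
\]
Apply \eqref{eq:disc} to $h+h'$ and $h-h'$ and polarize. Since $a_\phi^{1/2}$ is a seminorm and $\|h+h'\|+\|h-h'\|\le2\sqrt2$, we get $|S(z;h,h')|\le2\sqrt B\,(a_\phi(h)^{1/2}+a_\phi(h')^{1/2})$. The symmetry of $D^2b$ gives
\[
2\langle D^2b(\phi)(h_1,h_2),h_3\rangle=S(h_1;h_2,h_3)+S(h_2;h_1,h_3)-S(h_3;h_1,h_2),
\]
and \eqref{eq:glaeser} follows.
\end{proof}

\section{Stochastic Gradient Descent and Its Modified Equation}\label{sec:sgd}

We recall the setting of \cite{CLNY} in Section~\ref{sec:setting}. In Section~\ref{sec:stab} we introduce the growth rate that takes the place of the Lipschitz constant.

\subsection{The Two Dynamics and Their Noise}\label{sec:setting}

The objective is $\calF=\E\calF_\gamma$, where $\gamma$ is a random element of a space $\Gamma$ and $U=L^2(\Gamma)$ is separable. We always assume the following.
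\begin{itemize}
\item[(A1)] The gradient $\nabla\calF_\gamma(\phi)$ exists and is jointly measurable. For every $\phi$ it is square integrable, with mean $\nabla\calF(\phi)$.
\end{itemize}
Define the drift, the noise and the diffusion operator by
\[
b=-\nabla\calF,\qquad V(\phi;\gamma)=\nabla\calF(\phi)-\nabla\calF_\gamma(\phi),\qquad
\sigma(\phi)u=\E[V(\phi;\gamma)u(\gamma)]\quad(u\in U).
\]
By Parseval's identity, the correspondence $V(\phi;\cdot)\mapsto\sigma(\phi)$ is a linear isometry from $L^2(\Gamma;H)$ to $\mathcal L_2(U,H)$, and $\sigma(\phi)\sigma(\phi)^*$ is the covariance of $V(\phi;\gamma)$; see \cite[Lemma 3.1]{CLNY}. With independent copies $\gamma_k$ of $\gamma$, SGD and the discretized SME are
\begin{align}
\phi_{k+1}&=\phi_k+\eta b(\phi_k)+\eta V(\phi_k;\gamma_k),\label{eq:sgd}\\
\tilde\varphi_{k+1}&=\tilde\varphi_k+\eta b(\tilde\varphi_k)+\eta\sigma(\tilde\varphi_k)\Delta W_k.\label{eq:sme}
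\end{align}
Both start from the same deterministic point $\phi_0$. Fix $B\ge1$. The smoothness hypothesis of \cite[Theorem 4.5]{CLNY} is the following.
\begin{itemize}
\item[(A2)] $\|D^ib\|_\infty\le B$ and $\|D^i\sigma\|_\infty\le B$ for $i=1,2,3$.
\end{itemize}
That theorem also requires $\mathcal D:=\sup_\phi\E\|V(\phi;\gamma)\|^3$ to be finite. Only for the second regime do we ask for more.
\begin{itemize}
\item[(A3)] $\|D^4b\|_\infty\le B$, and there is $M(\gamma)$ with $\E M^3\le B^3$ such that $\|D^iV(\cdot\,;\gamma)\|_\infty\le M(\gamma)$ for $i=0,1,2,3$.
\end{itemize}
The condition on $V$ holds for any state-independent noise with a third moment. All of (A1)--(A3) hold for logistic regression with bounded features.

The gradient structure is used only in statements about convexity. In particular, Theorem~\ref{thm:main} holds for an arbitrary drift $b$ and an arbitrary centered square-integrable field $V$ satisfying its hypotheses.

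\subsection{Growth Rate and Mean-Square Stability}\label{sec:stab}

Assume (A2). For $\theta>0$ define the nondecreasing function
\begin{equation}\label{eq:kappa}
\kappa(\theta)=\max\Big\{0,\ \sup_{\phi\in H,\ \|h\|=1}\Big(\langle Db(\phi)h,h\rangle+\theta\|Db(\phi)h\|^2+\theta\|D\sigma(\phi)h\|_2^2\Big)\Big\}.
\end{equation}
We shall take $\theta$ to be a constant multiple of $\eta$. Integration along a segment and Jensen's inequality give
\begin{equation}\label{eq:twopoint}
\langle b(\psi)-b(\phi),\psi-\phi\rangle+\theta\|b(\psi)-b(\phi)\|^2+\theta\|\sigma(\psi)-\sigma(\phi)\|_2^2\le\kappa(\theta)\|\psi-\phi\|^2 .
\end{equation}
The case of main interest is the following.
\begin{itemize}
\item[(A4)] Every $\calF_\gamma$ is convex and has an $L$-Lipschitz gradient.
\end{itemize}

\begin{lemma}\label{lem:kappa}
In general $\kappa(\theta)\le\|Db\|_\infty+2B^2\theta$. If $\calF$ is convex, then $\kappa(\theta)\le2B^2\theta$. Under \textnormal{(A4)}, $\kappa(\theta)=0$ for $\theta\le1/L$.
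\end{lemma}

\begin{proof}
The first two claims are read off from \eqref{eq:kappa}. Under (A4), the Baillon--Haddad theorem~\cite{BH} states that
\begin{equation}\label{eq:BH}
\|\nabla\calF_\gamma(\psi)-\nabla\calF_\gamma(\phi)\|^2\le L\langle\nabla\calF_\gamma(\psi)-\nabla\calF_\gamma(\phi),\psi-\phi\rangle .
\end{equation}
Taking expectations gives $\|b(\psi)-b(\phi)\|^2+\|\sigma(\psi)-\sigma(\phi)\|_2^2\le-L\langle b(\psi)-b(\phi),\psi-\phi\rangle$. Now put $\psi=\phi+th$, divide by $t^2$, and let $t\to0$.
\end{proof}

A martingale perturbation of either scheme costs only its total variance.

\begin{lemma}\label{lem:stab}
Let $\xi_k(\phi)$ be either $V(\phi;\gamma_k)$ or $\sigma(\phi)\Delta W_k$, where the driving variable is independent of $\mathfrak F_k$ and measurable for $\mathfrak F_{k+1}$. Let $\rho_k$ be square integrable and $\mathfrak F_{k+1}$-measurable, with $\E_k\rho_k=0$. If $X_0=Y_0=\phi_0$ and
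\[
X_{k+1}=X_k+\eta b(X_k)+\eta\xi_k(X_k),\qquad Y_{k+1}=Y_k+\eta b(Y_k)+\eta\xi_k(Y_k)+\rho_k,
\]
then $\E\|Y_n-X_n\|^2\le2e^{2\kappa(\eta)n\eta}\sum_{k<n}\E\|\rho_k\|^2$.
\end{lemma}

\begin{proof}
Let $Z_k=Y_k-X_k$. In both cases $\E_k\|\xi_k(Y_k)-\xi_k(X_k)\|^2=\|\sigma(Y_k)-\sigma(X_k)\|_2^2$. By \eqref{eq:twopoint},
\begin{align*}
\E_k\|Z_{k+1}\|^2&\le\|Z_k+\eta(b(Y_k)-b(X_k))\|^2+2\eta^2\|\sigma(Y_k)-\sigma(X_k)\|_2^2+2\E_k\|\rho_k\|^2\\
&\le(1+2\eta\kappa(\eta))\|Z_k\|^2+2\E_k\|\rho_k\|^2 .
\end{align*}
The claim follows by iteration.
\end{proof}

\section{Long-Time Weak Error Analysis}\label{sec:weak}

We use the test class of \cite{CLNY}, namely
\[
\calG=\big\{g:H\to\mathbb R\ :\ \|g\|_\calG:=\max_{i=1,2,3}\|D^ig\|_\infty<\infty\big\}.
\]
In its simplest form the result reads as follows.

\begin{theorem}[informal statement]
For smooth convex sub-objectives, $g\in\calG$, $T\ge1$ and any small $\delta>0$,
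\[
\calE(\eta,T;g)=O\big(\min\{\eta^2T^2,\ \eta T^{3/4+\delta}\}\big)
\]
as long as $\eta T^{3/4+\delta}\le1$. The constant does not depend on $T$, on $\phi_0$, or on the dimension.
\end{theorem}

The precise statements are Theorem~\ref{thm:main} and Corollary~\ref{cor:convex}. We start from the telescoping identity used in \cite{LTE,CLNY}. Let $\psi$ and $\tilde\psi$ be Markov chains that start at $\phi_0$ and move from a state $\phi$ to $\phi+\eta b(\phi)+h$, where $h$ has law $\lambda_\phi$ and $\tilde\lambda_\phi$ respectively. Put $u_j(x)=\E[g(\tilde\psi_j)\mid\tilde\psi_0=x]$. Summing the increments of $\E u_{n-k}(\psi_k)$ gives
\begin{equation}\label{eq:telescope}
\E g(\psi_n)-\E g(\tilde\psi_n)=\sum_{k<n}\E\int_Hu_{n-k-1}\big(\psi_k+\eta b(\psi_k)+h\big)\,(\lambda_{\psi_k}-\tilde\lambda_{\psi_k})(dh).
\end{equation}
Two things determine the size of this sum:
\begin{itemize}
\item how well $u_j$ is approximated locally by polynomials when $j\eta$ is large;
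\item how many moments $\lambda_\phi$ and $\tilde\lambda_\phi$ have in common.
\end{itemize}
They are treated in Sections~\ref{sec:reg} and~\ref{sec:jumps}, and combined in Section~\ref{sec:global}.

\subsection{Regularity over long times and the one-step error}\label{sec:reg}

To accommodate the jumps introduced later, we allow the diffusion coefficient to vary with the step. Let $\sigma_k:H\to\mathcal L_2(U,H)$ be deterministic maps, and let $\beta_k\ge0$ be numbers such that
\begin{equation}\label{eq:sigmak}
\|D\sigma_k(\phi)h\|_2^2\le\eta^2\|D\sigma(\phi)h\|_2^2+\beta_k\|h\|^2,\qquad
\|D^i\sigma_k\|_\infty^2\le\eta^2B^2+\beta_k\quad(i=2,3).
\end{equation}
Consider
\begin{equation}\label{eq:chain}
X^x_{k+1}=X^x_k+\eta b(X^x_k)+\sigma_k(X^x_k)\Delta W_k,\qquad X^x_0=x,\qquad u(x)=\E g(X^x_n).
\end{equation}
The discretized SME is the case $\sigma_k=\eta\sigma$, $\beta_k=0$. We write $\beta=\sum_{k<n}\beta_k$ and $\Lambda=\sqrt{1+T}$.

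\begin{lemma}[Propagation of Regularity]\label{lem:reg}
Let $q\ge3$ be an integer. Assume \textnormal{(A2)}, and if $q>3$ assume also $\|D^4b\|_\infty\le B$. There are constants $K_q\ge1$, depending only on $q$, and $C=C(q,B)$ such that the following holds. Let $0<\eta\le1$, $n\eta\le T$, $g\in\calG$ and $\kappa=\kappa(K_q\eta)$. Then for every $x\in H$ there is a polynomial $\Pi_x$ of degree less than $q$ with
\begin{equation}\label{eq:reg}
|u(x+h)-\Pi_x(h)|\le Ce^{C\beta+q\kappa T}\|g\|_\calG\big(\Lambda\|h\|^3+\Lambda^{q-1}\|h\|^q\big)\qquad\text{for all }h\in H.
\end{equation}
If $q=3$ and $b$ and all $\sigma_k$ are affine, then \eqref{eq:reg} holds with $1$ in place of $\Lambda$.
\end{lemma}

The degree $q$ is arbitrary although $u$ need not have four derivatives. The part of $u$ that is only three times differentiable carries the factor $\Lambda$, whereas the full cubic term can be of size $\Lambda^2$.

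\begin{proof}
We may assume $\|g\|_\calG\le1$. The symbol $\lesssim$ hides a factor $Ce^{C\beta}$ with $C=C(q,B)$. Let $p_j=4^{q+1-j}$ for $1\le j\le q$, and let $K_q$ be the largest of the constants $K(2p_1),K(p_1),\dots,K(p_q)$ of Lemma~\ref{lem:energy}. By \eqref{eq:kappa}, the form $a_\phi$ in \eqref{eq:a} satisfies
\begin{equation}\label{eq:coercive}
a_\phi(h)\ge K_q\eta\big(\|Db(\phi)h\|^2+\|D\sigma(\phi)h\|_2^2\big)\ge0 .
\end{equation}
The weights of Lemma~\ref{lem:energy} satisfy $1\le w_{k+1}\le w_k\le e^{\kappa T}$. Fix $x$ and $h$, and write $X_k=X^x_k$. Derivatives of $b$ and $\sigma_k$ without an argument are evaluated at $X_k$. For a sequence $Z$ in $H$ put
\[
[Z]_l^2=\max_{k\le l}w_k^2\|Z_k\|^2+\eta\sum_{k<l}w_{k+1}^2a_{X_k}(Z_k),\qquad[Z]=[Z]_n .
\]
Finally, let $\omega=\Lambda e^{\kappa T}\|h\|$. We assume $\omega\le1$ until the end of Step 4.

\medskip\noindent{\em Step 1: the increment.}
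Let $R^1_k=X^{x+h}_k-X_k$. We apply Lemma~\ref{lem:energy} to $Z=R^1$, with $f=m=0$ and
\[
v_k=b(X^{x+h}_k)-b(X_k),\qquad\Sigma_k=\sigma_k(X^{x+h}_k)-\sigma_k(X_k),\qquad d_k=\int_0^1a_{X_k+tR^1_k}(R^1_k)\,dt .
\]
Condition \eqref{eq:struct} follows from \eqref{eq:sigmak}, \eqref{eq:coercive} and Jensen's inequality. With $G=w_0\|h\|$ we obtain, whatever the size of $\omega$,
\begin{equation}\label{eq:lip}
\|R^1_n\|_{L^{2p_1}}\le\|N_n\|_{L^{2p_1}}\lesssim e^{\kappa T}\|h\|=\Lambda^{-1}\omega .
\end{equation}
By \eqref{eq:move}, $a_{X_k}(R^1_k)\le2d_k+B\|R^1_k\|^4$. Hence $[R^1]^2\le2N_n^2+BTN_n^4$, and $\omega\le1$ gives
\begin{equation}\label{eq:R1}
\|[R^1]\|_{L^{p_1}}\lesssim\Lambda^{-1}\omega .
\end{equation}

\medskip\noindent{\em Step 2: the linearized recursion.}
Consider
\begin{equation}\label{eq:lin}
Z_{k+1}=Z_k+\eta(Db\,Z_k+f_k)+(D\sigma_kZ_k+m_k)\Delta W_k ,
\end{equation}
where $Z_0$ is deterministic and the forcing $(f,m)$ is adapted with moments of all orders. Say that $(f,m)$ is \emph{dominated} by $G$ if, for every sequence $Y$ and every $l\le n$,
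\[
\sum_{k<n}w_{k+1}^2\big(\eta^2\|f_k\|^2+\|m_k\|_2^2\big)\le G^2,\qquad\eta\sum_{k<l}w_{k+1}^2|\langle f_k,Y_k\rangle|\le G[Y]_l .
\]
A sum of forcings is dominated by the sum of their dominating variables. By \eqref{eq:sigmak} and \eqref{eq:coercive}, Lemma~\ref{lem:energy} applies to \eqref{eq:lin} with $v_k=Db\,Z_k$, $\Sigma_k=D\sigma_kZ_k$ and $N_l=[Z]_l$. Thus
\begin{equation}\label{eq:linbound}
\|[Z]\|_{L^{p_j}}\lesssim w_0\|Z_0\|+\|G\|_{L^{p_j}}\qquad(1\le j\le q).
\end{equation}
We need the following forcings, in each of which the other component is zero:
\begin{equation}\label{eq:table}
\begin{array}{lcl}
f_k=D^2b(Y_k,Y'_k)\ \text{ or }\ m_k=D^2\sigma_k(Y_k,Y'_k)&:&G\lesssim\Lambda[Y][Y'],\\[3pt]
\|f_k\|\le B\|Y_k\|\|Y'_k\|\|Y''_k\|&:&G\lesssim\Lambda^2[Y][Y'][Y''],\\[3pt]
\|f_k\|\le B\|Y_k\|^4&:&G\lesssim\Lambda^2[Y]^4,\\[3pt]
\|m_k\|_2\le\|D^3\sigma_k\|_\infty\|Y_k\|^3&:&G\lesssim\Lambda[Y]^3 .
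\end{array}
\end{equation}
The essential case is $f_k=D^2b(Y_k,Y'_k)$. By the Cauchy--Schwarz inequality, every sequence satisfies $\eta\sum_{k<l}w_{k+1}a_{X_k}(Y_k)^{1/2}\le\sqrt T\,[Y]_l$. Therefore \eqref{eq:glaeser} yields
\[
\eta\sum_{k<l}w_{k+1}^2|\langle D^2b(Y_k,Y'_k),Y''_k\rangle|\le6\sqrt{BT}\,[Y][Y'][Y'']_l .
\]
All other bounds needed for \eqref{eq:table} follow from $\|Y_k\|\le w_{k+1}\|Y_k\|\le[Y]_k$ and from
\[
n\eta\le\Lambda^2,\qquad n\eta^2\le\Lambda^2,\qquad\sum_{k<n}(\eta^2B^2+\beta_k)\lesssim\Lambda^2 .
\]

\medskip\noindent{\em Step 3: expansion of the increment.}
We expand $R^1$ in powers of $h$ as if $b$ were cubic and $\sigma_k$ quadratic. Let $J^1$ solve \eqref{eq:lin} with $J^1_0=h$ and no forcing. For $j\ge2$, let $J^j$ solve \eqref{eq:lin} with $J^j_0=0$ and forcing
\begin{align*}
f^j_k&=\frac12\sum_{i_1+i_2=j}D^2b(J^{i_1}_k,J^{i_2}_k)+\frac16\sum_{i_1+i_2+i_3=j}D^3b(J^{i_1}_k,J^{i_2}_k,J^{i_3}_k),\\
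m^j_k&=\frac12\sum_{i_1+i_2=j}D^2\sigma_k(J^{i_1}_k,J^{i_2}_k).
\end{align*}
All summation indices are at least $1$. Put $R^j=R^1-\sum_{i<j}J^i$. We claim that
\begin{equation}\label{eq:claim}
\|[J^j]\|_{L^{p_j}}+\|[R^j]\|_{L^{p_j}}\lesssim\Lambda^{-1}\varepsilon_j,\qquad\varepsilon_j:=\omega^j+\Lambda^{-1}\omega^3,\qquad1\le j\le q .
\end{equation}
Note that $\varepsilon_i\varepsilon_j\le3\varepsilon_{i+j}$. For $j=1$ the claim follows from \eqref{eq:R1} and \eqref{eq:linbound}. Let $j\ge2$, and assume it for smaller indices. The sequence $R^j$ solves \eqref{eq:lin} with $R^j_0=0$ and forcing
\begin{align*}
f_k&=b(X_k+R^1_k)-b(X_k)-Db\,R^1_k-\sum_{2\le i<j}f^i_k,\\
m_k&=\sigma_k(X_k+R^1_k)-\sigma_k(X_k)-D\sigma_kR^1_k-\sum_{2\le i<j}m^i_k .
\end{align*}
Expand $\sigma_k$ to second order. Expand $b$ to second order if $j\le3$, and to third order if $j\ge4$. By \eqref{eq:table} and \eqref{eq:R1}, the three kinds of Taylor remainder are dominated by variables with $L^{p_j}$ norms
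\[
\lesssim\Lambda^{-2}\omega^3,\qquad\lesssim\Lambda^{-1}\omega^3\ \ (j\le3),\qquad\lesssim\Lambda^{-2}\omega^4\ \ (j\ge4),
\]
respectively. Each of these is $\lesssim\Lambda^{-1}\varepsilon_j$.

For the remaining terms, substitute $R^1=\sum_{i<r}J^i+R^r$ into one argument after another. For a bilinear map $A$ this gives
\begin{equation}\label{eq:bil}
A(R^1,R^1)-\sum_{i_1+i_2<j}A(J^{i_1},J^{i_2})=A(R^{j-1},R^1)+\sum_{i\le j-2}A(J^i,R^{j-i}).
\end{equation}
For a trilinear map $A$ and $j\ge4$ it gives
\begin{multline*}
A(R^1,R^1,R^1)-\sum_{i_1+i_2+i_3<j}A(J^{i_1},J^{i_2},J^{i_3})\\
=A(R^{j-2},R^1,R^1)+\sum_{i\le j-3}A(J^i,R^{j-1-i},R^1)+\sum_{i_1+i_2\le j-2}A(J^{i_1},J^{i_2},R^{j-i_1-i_2}).
\end{multline*}
Thus, apart from the Taylor remainders, the forcings of both $R^j$ and $J^j$ are finite linear combinations of $D^2b$, $D^2\sigma_k$ and $D^3b$ applied to sequences $J^i$ or $R^i$. In each term the indices are less than $j$ and add up to $j$. We use \eqref{eq:table}, the induction hypothesis, and H\"older's inequality with $p_{j-1}=4p_j$. A bilinear term then contributes $\lesssim\Lambda\cdot\Lambda^{-2}\varepsilon_j$ to $\|G\|_{L^{p_j}}$, and a trilinear term contributes $\lesssim\Lambda^2\cdot\Lambda^{-3}\varepsilon_j$. Now \eqref{eq:linbound} proves \eqref{eq:claim}.

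\medskip\noindent{\em Step 4: the polynomial.}
By induction on $j$ and $k$, the map $h\mapsto J^j_k$ is the diagonal of a $j$-linear map that is bounded into $L^p(\Omega;H)$ for every finite $p$. Hence
\[
P_j(h)=\E\Big[Dg(X_n)J^j_n+\frac12\sum_{i_1+i_2=j}D^2g(X_n)(J^{i_1}_n,J^{i_2}_n)\Big]
\]
is a homogeneous polynomial of degree $j$. Let $\Pi_x=u(x)+\sum_{j=1}^{q-1}P_j$. Expand $g(X_n+R^1_n)$ to second order, and use \eqref{eq:bil} with $j=q$ together with \eqref{eq:claim}. This gives
\[
|u(x+h)-\Pi_x(h)|\lesssim\Lambda^{-1}\varepsilon_q+\Lambda^{-2}\varepsilon_q+\Lambda^{-3}\omega^3\lesssim\Lambda^{-1}\omega^q+\Lambda^{-2}\omega^3,
\]
which implies \eqref{eq:reg} for $\omega\le1$.

The bound \eqref{eq:claim} at $\omega=1$ and homogeneity show that $|P_j(h)|\lesssim\Lambda^{-1}\omega^j$ for every $h$. By \eqref{eq:lip}, also $|u(x+h)-u(x)|\lesssim\Lambda^{-1}\omega$. For $\omega>1$ all these terms are $\lesssim\Lambda^{-1}\omega^q$, so \eqref{eq:reg} holds in that case too.

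In the affine case, $R^1=J^1$ and $J^2=0$. For $q=3$ the remainder is then at most $\E\|R^1_n\|^3$, which is $\lesssim e^{3\kappa T}\|h\|^3$ by \eqref{eq:lip}.
\end{proof}

Subtracting $\Pi_x$ under the integral gives the one-step estimate.

\begin{corollary}[One-step Error]\label{cor:onestep}
In the setting of Lemma~\ref{lem:reg}, let $\lambda$ and $\tilde\lambda$ be probability measures on $H$ with finite $q$-th moments that agree on polynomials of degree less than $q$. Then for every $x\in H$,
\[
\Big|\int u(x+h)\,(\lambda-\tilde\lambda)(dh)\Big|\le Ce^{C\beta+q\kappa T}\|g\|_\calG\int\big(\Lambda\|h\|^3+\Lambda^{q-1}\|h\|^q\big)\,(\lambda+\tilde\lambda)(dh).
\]
\end{corollary}

\subsection{Matching higher moments by rare jumps}\label{sec:jumps}

In general the increments of \eqref{eq:sgd} and \eqref{eq:sme} share only two moments, and their third moments differ by $O(\eta^3)$. A jump of size $\ell$ and probability $O(\eta^3/\ell^3)$ can make up this difference, and its variance is only $O(\eta^3/\ell)$. The next lemma matches any fixed number of moments at this price.

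\begin{lemma}[Moment Matching]\label{lem:jumps}
Assume \textnormal{(A2)} and \textnormal{(A3)}. Let $q\ge4$ and $0<\eta\le\ell\le1$. There are probability kernels $\lambda_\phi,\tilde\lambda_\phi$ on $H$ with the following properties, where $C=C(q,B)$.
\begin{itemize}
\item[(a)] The laws $\lambda_\phi$ and $\tilde\lambda_\phi$ agree on polynomials of degree less than $q$, and
\[
\int\|h\|^p\,(\lambda_\phi+\tilde\lambda_\phi)(dh)\le C\eta^3\ell^{p-3}\qquad(3\le p\le q).
\]
\item[(b)] The corresponding chains $\psi,\tilde\psi$ in \eqref{eq:telescope} can be coupled with \eqref{eq:sgd} and \eqref{eq:sme} so that
\[
\E\|\psi_n-\phi_n\|^2+\E\|\tilde\psi_n-\tilde\varphi_n\|^2\le Ce^{2\kappa(\eta)T}\eta^2T/\ell\qquad(n\eta\le T).
\]
\item[(c)] From any starting point, the chain $\tilde\psi$ has the law of \eqref{eq:chain} with i.i.d.\ random pairs $(\sigma_k,\beta_k)$. These pairs are independent of $(\Delta W_k)$, do not depend on the starting point, and satisfy \eqref{eq:sigmak}. Moreover $\beta_k\le B^2$ and $\E\beta_k\le C\eta^3/\ell$.
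\end{itemize}
\end{lemma}

\begin{proof}
{\em Step 1: truncation.} Let $\Gamma_0=\{\gamma:\eta M(\gamma)\le\ell\}$, and put
\[
\hat V(\phi;\gamma)=V(\phi;\gamma)\mathbf 1_{\Gamma_0}(\gamma)-\sigma(\phi)\mathbf 1_{\Gamma_0},\qquad\hat M=M\mathbf 1_{\Gamma_0}+B .
\]
The field $\hat V$ is centered. It satisfies $\|D^i\hat V(\cdot\,;\gamma)\|_\infty\le\hat M(\gamma)$ for $0\le i\le3$, and $\E\hat M^3\le8B^3$. Its diffusion operator is $\hat\sigma(\phi)=\sigma(\phi)\circ\mathcal P$, where $\mathcal Pu=\mathbf 1_{\Gamma_0}(u-\E u)$ is a contraction of $U$. So each directional derivative of $\hat\sigma$ has Hilbert--Schmidt norm at most that of the corresponding derivative of $\sigma$. Since $V-\hat V$ is the centered version of $V\mathbf 1_{\Gamma\setminus\Gamma_0}$,
\begin{equation}\label{eq:trunc}
\|\sigma(\phi)-\hat\sigma(\phi)\|_2^2=\E\|V(\phi;\gamma)-\hat V(\phi;\gamma)\|^2\le\E[M^2\mathbf 1_{\eta M>\ell}]\le B^3\eta/\ell .
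\end{equation}
Define
\[
r=\eta\hat M(\gamma)/\ell,\qquad Y=\ell\,\hat V(\phi;\gamma)/\hat M(\gamma),\qquad\tilde r=\eta/\ell,\qquad\tilde Y=\ell\,\hat\sigma(\phi)\Delta W_0 .
\]
Both $r$ and $\tilde r$ lie in $(0,1+B]$ and do not depend on $\phi$. Let $\mu_\phi$ be the law of $rY=\eta\hat V$, and let $\tilde\mu_\phi$ be the law of $\tilde r\tilde Y=\eta\hat\sigma\Delta W_0$. These two laws agree on polynomials of degree at most two.

\medskip\noindent{\em Step 2: the jump measures.}
The monomials are linearly independent in $L^2(-1,1)$, so there are real polynomials $\pi_j$ with $\int_{-1}^1s^i\pi_j(s)\,ds=\delta_{ij}$ for $0\le i,j<q$. Put $\varpi(t,s)=\mathbf 1_{|s|\le1}\sum_{j=3}^{q-1}t^j\pi_j(s)$. Then
\begin{equation}\label{eq:dual}
\int_{\mathbb R}s^j\varpi(t,s)\,ds=\begin{cases}0,&j=0,1,2,\\ t^j,&3\le j<q.\end{cases}
\end{equation}
Let $\mathfrak n$ be the standard normal density. Choose $A=A(q,B)>0$ such that $|\varpi(t,s)|\le At^3\mathfrak n(s)$ for $0\le t\le1+B$ and all $s$. For a Borel set $O\subset H$ define
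\begin{align*}
\tilde\nu_\phi(O)&=\E\int_{\mathbb R}\mathbf 1_O(sY)\,Ar^3\mathfrak n(s)\,ds+\E\int_{-1}^1\mathbf 1_O(s\tilde Y)\,A\tilde r^3\mathfrak n(s)\,ds,\\
\nu_\phi(O)&=\tilde\nu_\phi(O)-\E\int_{-1}^1\mathbf 1_O(sY)\,\varpi(r,s)\,ds+\E\int_{-1}^1\mathbf 1_O(s\tilde Y)\,\varpi(\tilde r,s)\,ds .
\end{align*}
The choice of $A$ ensures $0\le\nu_\phi\le2\tilde\nu_\phi$. The measure $\tilde\nu_\phi$ is symmetric. By \eqref{eq:dual}, both measures therefore have mean zero, and they have the same mass $\mathfrak m\le C(\eta/\ell)^3$, which does not depend on $\phi$. From $\|Y\|\le\ell$, $\|\hat\sigma(\phi)\|_2\le B$ and \eqref{eq:gauss} we get
\begin{equation}\label{eq:numom}
\int\|h\|^p\,(\nu_\phi+\tilde\nu_\phi)(dh)\le C\eta^3\ell^{p-3}\qquad(2\le p\le q).
\end{equation}
We set
\[
\lambda_\phi=\frac{\mu_\phi+\nu_\phi}{1+\mathfrak m},\qquad\tilde\lambda_\phi=\frac{\tilde\mu_\phi+\tilde\nu_\phi}{1+\mathfrak m}.
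\]

\medskip\noindent{\em Step 3: proof of (a).}
Let $P$ be a homogeneous polynomial of degree $j<q$. If $j\le2$, then both $\mu_\phi-\tilde\mu_\phi$ and $\nu_\phi-\tilde\nu_\phi$ annihilate $P$. If $j\ge3$, then \eqref{eq:dual} gives
\[
\int P\,d(\nu_\phi-\tilde\nu_\phi)=-\E[r^jP(Y)]+\E[\tilde r^jP(\tilde Y)]=-\int P\,d(\mu_\phi-\tilde\mu_\phi).
\]
In both cases $\int P\,d\lambda_\phi=\int P\,d\tilde\lambda_\phi$. The moment bound follows from \eqref{eq:numom}, from $\|\eta\hat V\|^p\le(\eta\hat M)^3((1+B)\ell)^{p-3}$, and from \eqref{eq:gauss} with $\eta^p\le\eta^3\ell^{p-3}$.

\medskip\noindent{\em Step 4: proof of (b).}
At each step toss an independent coin. With probability $1/(1+\mathfrak m)$, take the increment $h_k=\eta\hat V(\psi_k;\gamma_k)$. Otherwise draw $h_k$ from $\nu_{\psi_k}/\mathfrak m$, using fresh randomness. Then $\psi$ is the perturbation of SGD by $\rho_k=h_k-\eta V(\psi_k;\gamma_k)$, and $\E_k\rho_k=0$. By \eqref{eq:trunc}, \eqref{eq:numom} and $\eta\le\ell$,
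\[
\E_k\|\rho_k\|^2\le B^3\eta^3/\ell+2\mathfrak m\eta^2B^2+2\int\|h\|^2\nu_{\psi_k}(dh)\le C\eta^3/\ell .
\]
Lemma~\ref{lem:stab} gives the bound for $\psi$. The argument for $\tilde\psi$ is the same, with $\hat\sigma\Delta W_k$, $\sigma\Delta W_k$ and $\tilde\nu$ in place of $\hat V$, $V$ and $\nu$.

\medskip\noindent{\em Step 5: proof of (c).}
The law $\tilde\lambda_\phi$ is a mixture of Gaussians, and the mixing measure does not depend on $\phi$. Explicitly, fix a unit vector $e\in U$ and choose $\sigma_k$ as follows.
\begin{itemize}
\item With probability $1/(1+\mathfrak m)$, take $\sigma_k=\eta\hat\sigma$.
\item With probability $A\,\E r^3/(1+\mathfrak m)$, draw $\gamma'$ from the law of $\gamma$ weighted by $r^3/\E r^3$, and take $\sigma_k(\phi)u=\langle u,e\rangle_U\,\ell\,\hat V(\phi;\gamma')/\hat M(\gamma')$.
\item Otherwise draw $s$ from the standard normal law conditioned on $[-1,1]$, and take $\sigma_k=s\ell\hat\sigma$.
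\end{itemize}
Then $\sigma_k(\phi)\Delta W_k$ has law $\tilde\lambda_\phi$. Condition \eqref{eq:sigmak} holds with $\beta_k=0$ in the first case and with $\beta_k=B^2\ell^2$ in the other two. Hence $\E\beta_k\le\mathfrak mB^2\ell^2\le C\eta^3/\ell$.
\end{proof}

\subsection{Global Convergence Rate and Time Horizon}\label{sec:global}

We can now state and prove the main result.

\begin{theorem}[Long-Time Error Estimate]\label{thm:main}
Assume \textnormal{(A1)} and \textnormal{(A2)}. Let $0<\eta\le1$, $T>0$ and $g\in\calG$.
\begin{itemize}
\item[(i)] With the absolute constant $K_3$ of Lemma~\ref{lem:reg} and with $C=C(B)$,
\[
\calE(\eta,T;g)\le C\|g\|_\calG\,e^{3\kappa(K_3\eta)T}\,(1+T)\,\eta^3\sum_{k<\lfloor T/\eta\rfloor}\E\|V(\phi_k;\gamma_k)\|^3 .
\]
In particular, $\calE(\eta,T;g)\le C\mathcal D\|g\|_\calG\,e^{3\kappa(K_3\eta)T}\,\eta^2T(1+T)$. If $b$ and $\sigma$ are affine, the factor $1+T$ can be omitted.
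\item[(ii)] Assume also \textnormal{(A3)}. Let $0<\delta\le1/4$ and $q=3+\lceil1/(4\delta)\rceil$. If $T\ge1$ and $\eta T^{3/4+\delta}\le1$, then, with $C=C(\delta,B)$,
\[
\calE(\eta,T;g)\le C\|g\|_\calG\,e^{q\kappa(K_q\eta)T}\,\eta\,T^{3/4+\delta}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Let $\|g\|_\calG\le1$ and $n\eta\le T$. All chains below have finite second moments and $g$ is Lipschitz, so \eqref{eq:telescope} applies.

\medskip\noindent{\em Proof of (i).}
Use \eqref{eq:telescope} for the chains \eqref{eq:sgd} and \eqref{eq:sme} themselves. Their increments agree on polynomials of degree at most two. By \eqref{eq:gauss} and Jensen's inequality,
\[
\E\|\sigma(\phi)\Delta W_k\|^3\le c_3\|\sigma(\phi)\|_2^3\le c_3\,\E\|V(\phi;\gamma)\|^3 .
\]
Corollary~\ref{cor:onestep} with $q=3$ and $\beta=0$ thus bounds the $k$-th term of \eqref{eq:telescope} by
\[
Ce^{3\kappa(K_3\eta)T}\Lambda^2\eta^3\,\E\|V(\phi_k;\gamma_k)\|^3 .
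\]
In the affine case the same holds without $\Lambda^2$. Summing over $k$ proves (i).

\medskip\noindent{\em Proof of (ii).}
Put $\kappa=\kappa(K_q\eta)$, $\epsilon=\eta T^{3/4+\delta}\le1$ and $\ell=T^{-1/2-2\delta}\le1$. Since $\delta\le1/4$ and $2\delta(q-3)\ge1/2$, we have
\begin{equation}\label{eq:params}
\eta/\ell\le\epsilon\le1,\qquad\eta^2T/\ell=\epsilon^2,\qquad\Lambda^{q-1}\ell^{q-3}\le CT^{1-2\delta(q-3)}\le C\sqrt T .
\end{equation}
Let $\psi,\tilde\psi$ be the chains of Lemma~\ref{lem:jumps}. Part (b) of that lemma and $\kappa(\eta)\le\kappa$ give
\begin{equation}\label{eq:strong}
|\E g(\phi_n)-\E g(\psi_n)|+|\E g(\tilde\varphi_n)-\E g(\tilde\psi_n)|\le Ce^{\kappa T}\epsilon .
\end{equation}

It remains to compare $\psi$ with $\tilde\psi$ by \eqref{eq:telescope}. By part (c), each $u_j$ is the average, over the random coefficients $(\sigma_k)$, of functionals of the form \eqref{eq:chain}. By part (a), Corollary~\ref{cor:onestep} applies to each of these. The $\beta_k$ are independent and bounded by $B^2$, so the average of the factor $e^{C\beta}$ is at most
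\[
(1+C'\E\beta_0)^n\le\exp(C''\eta^2T/\ell)\le e^{C''},
\]
with $C',C''$ depending only on $q$ and $B$. The moment bounds in (a) and \eqref{eq:params} now yield
\[
|\E g(\psi_n)-\E g(\tilde\psi_n)|\le Ce^{q\kappa T}\,n\eta^3\big(\Lambda+\Lambda^{q-1}\ell^{q-3}\big)\le Ce^{q\kappa T}\eta^2T^{3/2}\le Ce^{q\kappa T}\epsilon^2 .
\]
Together with \eqref{eq:strong} and $\epsilon\le1$, this proves (ii).
\end{proof}

For a general objective, Lemma~\ref{lem:kappa} shows that the exponential rate in (i) is at most $3\|Db\|_\infty+O(\eta)$, against $4\|Db\|_\infty+O(\eta)$ in \cite{CLNY}. For convex problems the same lemma removes the exponential factor. Since $\mathcal D\le B^3$ under (A3), we obtain the following.

\begin{corollary}[Convex Problems]\label{cor:convex}
Assume \textnormal{(A1)--(A4)} and let $0<\delta\le1/4$. There are $\eta_0=\eta_0(\delta,L)>0$ and $C=C(\delta,B)$ such that
\[
\calE(\eta,T;g)\le C\|g\|_\calG\min\{\eta^2T^2,\ \eta T^{3/4+\delta}\}
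\]
whenever $\eta\le\eta_0$, $T\ge1$ and $\eta T^{3/4+\delta}\le1$. In particular, for every $\varepsilon>0$,
\[
\lim_{\eta\to0}\ \sup_{\|g\|_\calG\le1}\ \max_{n\le\eta^{-7/3+\varepsilon}}|\E g(\phi_n)-\E g(\tilde\varphi_n)|=0 .
\]
If \textnormal{(A4)} is replaced by convexity of $\calF$ alone, the first bound holds for $1\le T\le1/\eta$.
\end{corollary}

\section{Examples}\label{sec:examples}

The first example shows that the exponents in Corollary~\ref{cor:convex} are optimal. The second explains the fourth derivative in (A3). The third treats linear inverse problems. In the first two, $c$ and $C$ denote positive absolute constants, and $\chi_p$ is a skewed variable with
\[
\mathbb P(\chi_p=2)=p,\qquad\mathbb P(\chi_p=-1)=2p,\qquad\mathbb P(\chi_p=0)=1-3p .
\]
It satisfies $\E\chi_p=0$, $\E\chi_p^2=\E\chi_p^3=6p$, $\E|\chi_p|^3=10p$ and $\E|\chi_p|^5=34p$.

\subsection{Example 1: Homogeneous Noise (Flat Minimum)}

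Quartic minima are known to change the scaling of SGD fluctuations \cite{CMM}. We use a product of many of them. Let $(e_i)_{i\ge1}$ be an orthonormal basis of an infinite-dimensional $H$, and put
\begin{equation}\label{eq:example}
\calF_\gamma(\phi)=\sum_i\Psi(\langle\phi,e_i\rangle)-\langle\gamma,\phi\rangle,\qquad\Psi(s)=\frac{s^2}2+\cos s-1,\qquad\phi_0=0,
\end{equation}
where $\gamma\in H$ is centered and $\E\|\gamma\|^3\le1$. Here $V=\gamma$, the operator $\sigma$ is constant, $0\le\Psi''\le2$, and $\|D^jb\|_\infty\le2$ for every $j\ge1$. So (A1)--(A4) hold with $B=L=2$.

\begin{theorem}[Lower Bound]\label{thm:lower}
There is $c>0$ such that the following holds for \eqref{eq:example} in the range $0<\eta\le1/4$, $1\le T\le c\eta^{-2}$.
\begin{itemize}
\item[(a)] For each $(\eta,T)$ there are a law of $\gamma$ and a linear functional $g$ of norm one with
\[
\calE(\eta,T;g)\ge c\min\{\eta^2T^2,\ \eta T^{3/4}\}.
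\]
\item[(b)] There is one law of $\gamma$ such that, for each $(\eta,T)$, some linear $g$ of norm one satisfies the same bound with $c/\log^4(1/\eta)$ in place of $c$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $n=\lfloor T/\eta\rfloor$, so that $\eta(n-1)\ge T/2$. Since $b$ is odd and $\sigma$ is constant, $\tilde\varphi_n$ has a symmetric law. Hence $\E g(\tilde\varphi_n)=0$ for linear $g$, and only the mean of SGD has to be estimated.

\medskip\noindent{\em Step 1: one coordinate.}
Let $x_0=0$ and $x_{k+1}=x_k-\eta\Psi'(x_k)+\xi_k$, where the $\xi_k$ are independent copies of $a\chi_p$ with $a>0$ and $np\le1$. Put $S_k=\sum_{j<k}\xi_j$ and $S^*=\max_{k\le n}|S_k|$.

The point $s-\eta\Psi'(s)$ lies between $0$ and $s$. If $x_k>0$ and $j<k$ is the last index with $x_j\le0$, it follows that $x_k\le S_k-S_j$. The case $x_k<0$ is symmetric. Thus $|x_k|\le2S^*$ for $k\le n$. We also have
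\[
|\Psi'(s)|\le|s|^3/6,\qquad\Psi''(s)\le s^2/2,\qquad|\Psi'(s)-s^3/6|\le|s|^5/120 .
\]
These give first $|x_k-S_k|\le\frac43T(S^*)^3$, and then $|\Psi'(x_k)-S_k^3/6|\le3T(S^*)^5$. By \eqref{eq:BR} and $np\le1$, we have $\E(S^*)^5\le Cnpa^5$. Since $\E S_k^3=6kpa^3$,
\[
-\E x_n=\eta\sum_{k<n}\E\Psi'(x_k)\ge\frac{\eta n(n-1)}2pa^3-CT^2npa^5\ge Tnpa^3\Big(\frac14-CTa^2\Big).
\]
So there is an absolute constant $c_0\in(0,1)$ such that
\begin{equation}\label{eq:scalar}
-\E x_n\ge Tnpa^3/8\qquad\text{if }np\le1\text{ and }a\le c_0T^{-1/2}.
\end{equation}

\medskip\noindent{\em Step 2: many coordinates.}
Choose disjoint sets $I_{jl}\subset\mathbb N$ with $|I_{jl}|=2^l$, for integers $j,l\ge0$. Let $\alpha_{jl}\ge0$ be weights with sum at most $1$, and put $p_{jl}=\alpha_{jl}2^{-3j-l}/10$. For each $i\in I_{jl}$, let $\gamma$ equal $2^{j+1}e_i$ with probability $p_{jl}$ and $-2^je_i$ with probability $2p_{jl}$. With the remaining probability let $\gamma=0$. Then $\E\gamma=0$ and $\E\|\gamma\|^3=\sum\alpha_{jl}\le1$. Each coordinate $i\in I_{jl}$ of SGD follows the recursion of Step 1, with $a=\eta2^j$ and $p=p_{jl}$.

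Suppose $T\le c_0^2\eta^{-2}$. Let $j\ge0$ be the largest integer with $\eta2^j\le c_0T^{-1/2}$, and let $l\ge0$ be the smallest integer with $2^l\ge n2^{-3j}$. Then $np_{jl}\le1$ and $2^l\le C\max\{1,\eta^2T^{5/2}\}$. Take $g(\phi)=2^{-l/2}\sum_{i\in I_{jl}}\langle\phi,e_i\rangle$. By \eqref{eq:scalar},
\[
-\E g(\phi_n)\ge2^{l/2}\,\frac{Tnp_{jl}\,\eta^32^{3j}}8\ge\frac{\alpha_{jl}\,\eta^2T^2}{160\cdot2^{l/2}}\ge c\,\alpha_{jl}\min\{\eta^2T^2,\ \eta T^{3/4}\}.
\]
For (a), put all the weight on this pair $(j,l)$. For (b), take $\alpha_{jl}=\frac13(j+1)^{-2}(l+1)^{-2}$ for all pairs, and note that the chosen pair satisfies $j,l\le C\log(1/\eta)$.
\end{proof}

Let $T=\eta^{-\tau}$ with $0\le\tau<4/3$. By Corollary~\ref{cor:convex} and Theorem~\ref{thm:lower}, the largest weak error over $\|g\|_\calG\le1$ and over all problems satisfying (A1)--(A4) with $B=L=2$ is
\[
\eta^{\max\{2-2\tau,\ 1-3\tau/4\}+o(1)}\qquad\text{as }\eta\to0 .
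\]
A single problem attains this exponent for every such $\tau$. At $\tau=4/3$, which corresponds to $\eta^{-7/3}$ iterations, the worst-case error is bounded away from zero.

\subsection{Example 2: A Drift with Three Bounded Derivatives}

For general drifts, part (ii) of Theorem~\ref{thm:main} is false without the bound on $D^4b$. Let $n\ge2$ and $T=n\eta\in[1,1/\eta]$. On $H=\mathbb R\times\mathbb R^n$ take
\[
b(y,z)=\Big(\eta^3\sum_{i=1}^n\sin(z^i/\eta),\,0\Big),\qquad V=(0,\chi_{1/10}\,e_I),\qquad g(y,z)=y,\qquad\phi_0=0,
\]
where $I$ is uniform on $\{1,\dots,n\}$ and independent of $\chi_{1/10}$. Then $\|Db\|_\infty\le\eta^2\sqrt n\le1/T$, $\|D^2b\|_\infty\le\eta$ and $\|D^3b\|_\infty\le1$. So (A2) and the noise condition in (A3) hold with $B=1$, and $\kappa(K\eta)T\le1+K$ for every $K>0$.

By symmetry $\E g(\tilde\varphi_n)=0$. For the chain \eqref{eq:sgd},
\[
\E\sin(z^i_k/\eta)=\operatorname{Im}\big[(1+\zeta/n)^k\big],\qquad\zeta=(e^{2\mathrm i}+2e^{-\mathrm i}-3)/10 .
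\]
Here $|\zeta|\le1/4$ and $\operatorname{Im}\zeta<0$. For $k\le n$, the number $(1+\zeta/n)^k$ therefore has modulus at least $3/4$ and argument in $[-k/n,-ck/n]$. Hence
\[
-\E g(\phi_n)\ge c\,\eta^4\sum_{k<n}k\ge c'\eta^2T^2
\]
with an absolute $c'>0$. So for general drifts satisfying (A2), part (i) is optimal in the whole range $1\le T\le1/\eta$. This drift is not a gradient.

\subsection{Example 3: Linear Inverse Problems with Exact Data}

Let $\calF_\gamma(\phi)=\frac12|\mathcal A_\gamma\phi-\mathcal A_\gamma\bar\phi|^2$, where the $\mathcal A_\gamma$ are linear functionals with $\|\mathcal A_\gamma\|^2\le L$. This includes the sensing problem simulated in \cite[Section 5.2]{CLNY}. There the noise grows linearly in $\phi$, so $\mathcal D=\infty$ and \cite[Theorem 4.5]{CLNY} does not apply. Part (i) of Theorem~\ref{thm:main} gives second order for all times, whatever the spectrum of the Hessian.

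\begin{corollary}
For $\eta\le\min\{1,1/(K_3L)\}$ and $g\in\calG$,
\[
\sup_{n\ge0}|\E g(\phi_n)-\E g(\tilde\varphi_n)|\le C(L)\,\|g\|_\calG\,\|\phi_0-\bar\phi\|^3\,\eta^2 .
\]
\end{corollary}

\begin{proof}
The maps $b$ and $\sigma$ are affine, (A2) holds with $B=\max\{1,L\}$, and $\kappa(K_3\eta)=0$ by Lemma~\ref{lem:kappa}. Let $R=\|\phi_0-\bar\phi\|$. Since $\nabla\calF_\gamma(\bar\phi)=0$ and $\eta\le1/L$, inequality \eqref{eq:BH} gives
\[
\|\phi_{k+1}-\bar\phi\|^2\le\|\phi_k-\bar\phi\|^2-(\eta/L)\|\nabla\calF_{\gamma_k}(\phi_k)\|^2 .
\]
Therefore $\eta\sum_k\|\nabla\calF_{\gamma_k}(\phi_k)\|^2\le LR^2$ and $\|\nabla\calF_{\gamma_k}(\phi_k)\|\le LR$. Centering multiplies a third moment by at most $8$, so $\eta\sum_k\E\|V(\phi_k;\gamma_k)\|^3\le8L^2R^3$. Now apply the affine case of Theorem~\ref{thm:main}(i).
\end{proof}

\section{Conclusion}

On smooth convex problems in a Hilbert space, the weak error between SGD and the discretized SME grows polynomially in time. In the worst case it is of order $\eta^2T^2$ up to $T=\eta^{-4/5}$, and of order $\eta T^{3/4+o(1)}$ from then on until it ceases to be small. The Gaussian model is therefore valid for $\eta^{-7/3+o(1)}$ iterations, independently of the dimension.

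Three questions are left open. We have not removed the factor $T^\delta$ in the second regime. The lower bound in that regime uses rare large gradients, which a third-moment hypothesis permits, and the horizon may be longer for uniformly bounded noise. Finally, the drift in Example 2 is not a gradient, so we do not know whether convex gradient problems need the fourth derivative in (A3).

\appendix
\section{Proof of Lemma~\ref{lem:energy}}\label{app:energy}

Put $S_k=\Sigma_k+m_k$. Expanding the square and using $\langle v_k,Z_k\rangle=\kappa\|Z_k\|^2-d_k$, we get
\begin{align*}
\|Z_{k+1}\|^2+2\eta d_k\le{}&(1+2\eta\kappa)\|Z_k\|^2+2\eta\langle f_k,Z_k\rangle+2\langle Z_k,S_k\Delta W_k\rangle\\
&+3\eta^2\|v_k\|^2+3\eta^2\|f_k\|^2+3\|S_k\Delta W_k\|^2 .
\end{align*}
Multiply by $w_{k+1}^2$, note that $(1+2\eta\kappa)w_{k+1}^2=w_k^2$, and sum over $k<j$ for each $j\le l$. This yields
\begin{equation}\label{eq:app}
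\tfrac12N_l^2\le3G^2+2GN_l+3Q_l^2+2\mathcal M_l+3\mathcal M'_l,
\end{equation}
where $Q_l^2=\sum_{k<l}w_{k+1}^2(\eta^2\|v_k\|^2+\|S_k\|_2^2)$ and
\[
\mathcal M_l=\max_{j\le l}\Big|\sum_{k<j}w_{k+1}^2\langle Z_k,S_k\Delta W_k\rangle\Big|,\qquad
\mathcal M'_l=\max_{j\le l}\Big|\sum_{k<j}w_{k+1}^2\big(\|S_k\Delta W_k\|^2-\|S_k\|_2^2\big)\Big| .
\]

Let $r=p/2\ge2$. Suppose that martingale differences $\zeta_k$ satisfy $\E_k|\zeta_k|^r\le s_k^r$ with $s_k\ge0$. Then $\E_k\zeta_k^2\le s_k^2$ and $\sum s_k^r\le(\sum s_k^2)^{r/2}$, so the right side of \eqref{eq:BR} is at most $2C_r\E(\sum s_k^2)^{r/2}$. By \eqref{eq:gauss}, we may take $s_k=Cw_{k+1}^2\|Z_k\|\|S_k\|_2$ for $\mathcal M_l$ and $s_k=Cw_{k+1}^2\|S_k\|_2^2$ for $\mathcal M'_l$. Hence
\[
\|\mathcal M_l\|_{L^r}\le C\|N_l\|_{L^p}\|Q_l\|_{L^p},\qquad\|\mathcal M'_l\|_{L^r}\le C\|Q_l\|_{L^p}^2 .
\]
Put $y_l=\|N_l\|_{L^p}^2$, which is finite. Taking $L^r$ norms in \eqref{eq:app} and using Young's inequality, we find $C_0=C_0(p)\ge1$ with
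\[
y_l\le C_0\big(\|G\|_{L^p}^2+\|Q_l\|_{L^p}^2\big).
\]
By \eqref{eq:struct},
\[
Q_l^2\le\frac{2N_l^2}{K(p)}+2\sum_{k<l}\beta_kN_k^2+2G^2 .
\]
We choose $K(p)=4C_0$ and obtain $y_l\le6C_0\|G\|_{L^p}^2+4C_0\sum_{k<l}\beta_ky_k$. The discrete Gronwall lemma gives $y_n\le6C_0e^{4C_0\beta}\|G\|_{L^p}^2$, which is the claim. \qed

\end{document}
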